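# Nonsmooth Optimization over Products of Stiefel Manifolds: Noisy Riemannian Subgradient Methods under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unsquared losses are used to resist outliers, yet a few outliers can give them sharp local minima far from the solution. We study the Riemannian subgradient method with added Brownian noise for sums of pairwise, weakly convex, Lipschitz terms over a product of $N$ Stiefel manifolds of fixed size. From any initialization, after $O(N^2\varepsilon^{-2})$ iterations, the law of the output is close to a law satisfying an averaged second-order optimality condition. This condition persists, with error $O(\sqrt\varepsilon)$ per block, when any terms of total weight $\varepsilon N$ are deleted.

We apply this result to least unsquared deviation rotation synchronization, posed over $\mathrm{SO}(2)$, over $\mathrm{SO}(3)$, or over $\mathrm{St}(n,d)$ with $n\ge d+2$. Suppose the graph has weighted degrees at most one and edge expansion $h$, and the measurements are exact except for adversarial outliers of total weight $\varepsilon N$. A noisy stage followed by a noiseless stage then recovers all but an expected $O(\varepsilon^{1/6}/h^2)$ fraction of the rotations to any prescribed accuracy, in polynomially many iterations. On dense expanders with a sufficiently small constant fraction of outliers at each vertex, three stages recover all rotations with probability $0.99$. The algorithm uses neither a smoothed loss nor an initialization procedure.

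**Key words** — Manifold optimization, weak convexity, Langevin algorithm, spurious local minima, adversarial outliers, rotation synchronization.

## 1 Introduction

Let $M$ be the Stiefel manifold $\mathrm{St}(n,d)=\{x\in\mathbb R^{n\times d}:x^\top x=I_d\}$ if $n>d$, and let $M=\mathrm{SO}(d)$ if $n=d\ge2$. Given a graph on $\{1,\dots,N\}$ with edge set $E$ and weights $w_e>0$, we study

$$
\text{minimize}\quad f(X)=\sum_{e=\{i,j\}\in E}w_e\,f_e(X_i,X_j)\qquad\text{subject to}\quad X\in\mathcal M:=M^N. \tag{1}
$$

Throughout, $\sum_{e\ni i}w_e\le1$ for every $i$. Each $f_e$ is $1$-Lipschitz in each argument and $1$-weakly convex, meaning that $f_e+\frac12\|\cdot\|^2$ is convex on the ambient space.

Li, Chen, Deng, Qu, Zhu and So [17] proved two guarantees for Riemannian subgradient methods over the Stiefel manifold. From any initialization, the methods approach stationarity at a sublinear rate. From an initialization near a set of weak sharp minima, the deterministic methods converge to that set linearly. They proposed products of Stiefel manifolds and robust synchronization as a next step. We ask whether a method of this kind can find the *correct* solution from an arbitrary initialization when some terms of (1) are corrupted.

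### 1.1 Motivations

**Application: robust rotation synchronization.** The task is to estimate $Z_1,\dots,Z_N\in\mathrm O(d)$ from measurements $R_{ij}=R_{ji}^\top\in\mathrm O(d)$ of $Z_i^\top Z_j$. When $n=d$, all these matrices are assumed to lie in $\mathrm{SO}(d)$. The least unsquared deviation (LUD) formulation [18, 22] is

$$
\text{minimize}\quad f(X)=\sum_{\{i,j\}\in E}w_{ij}\,\|X_iR_{ij}-X_j\|\qquad\text{subject to}\quad X\in\mathcal M. \tag{2}
$$

The desired solutions are $X_i=UZ_i$ with $U\in M$. The case $n=d$ is the original problem, and $n>d$ is its low-rank relaxation. We call an edge *bad* if $R_{ij}\ne Z_i^\top Z_j$, and *good* otherwise.

**The obstacle.** A corrupted term has a kink, and kinks can turn a saddle point into a sharp minimum.

Take $d\ge2$, $N\ge4$, the complete graph with weights $1/N$, and $Z_i=I$. Let $P$ rotate one coordinate plane by $2\pi/N$. Corrupt only the edges of one cycle, setting $R_{i,i+1}=P$ with indices modulo $N$. Consider the points $X_i=UP^i$, $U\in M$.

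The good terms are smooth near these points. Their gradient in block $i$ is
$$\frac1N X_i\sum_{l=2}^{N-2}\frac{I-P^l}{\|I-P^l\|}.$$
The sum is symmetric, so this gradient is normal to $M$. The bad terms vanish at these points and grow linearly with the distance from them. The points therefore form a set of weak sharp local minima. Their value is of order $N$, whereas the true solution has value $O(1/N)$.

Thus two outliers per vertex already defeat any argument based on the absence of spurious local minima.

### 1.2 Main contributions

We add Brownian noise of intensity $T$, called the temperature, to the Riemannian subgradient method.

Our main tool is a *robust second-order inequality* (Theorem 1). At temperature $T$, every nearly stationary law satisfies a second-order condition with error $O(TN)$. Under the same law, each nonsmooth term has expected curvature $O(1/T)$. Deleting terms of weight $\varepsilon N$ therefore leaves an error $O((T+\varepsilon/T)N)$. This is small for $T=\sqrt\varepsilon$, a choice independent of $N$. The method approaches such a law in $O(N^2\varepsilon^{-2})$ iterations (Theorem 2 and Corollary 1).

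For (2), assume $n=d\in\{2,3\}$ or $n\ge d+2$. Put $a=1/2$ if $n\ge d+3$, and $a=1/6$ otherwise. The following results hold from every initialization.

- **Every graph (Theorem 3).** If the weighted sum of squared measurement errors is $O(\varepsilon N)$, the output satisfies $\mathbb Ef(X)=O(\varepsilon^aN)$.
- **Every expander (Theorem 4).** Suppose the bad edges have total weight at most $\varepsilon N$ and the edge expansion is $h$. Then all but an expected $O(\varepsilon^a/h^2)$ fraction of the rotations are recovered to accuracy $\delta$. This fraction does not depend on $\delta$.
- **Dense expanders (Theorem 5).** Suppose the bad weight at each vertex is below a small constant. Then all rotations are recovered to accuracy $\delta$ with probability $0.99$.

The iteration counts are polynomial. In Theorem 5, the degree of the polynomial depends on $n$, $d$, the density and the expansion. We assume that Brownian increments on $M$ are sampled exactly, as in [16], and we do not optimize the tolerated corruption.

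### 1.3 Connections with prior arts

**Nonsmooth weakly convex optimization.** The Moreau envelope analysis of subgradient methods is due to Davis and Drusvyatskiy [7] and was brought to the Stiefel manifold in [17]. Its first-order rate is optimal in Euclidean space [15]. Results on escaping nonsmooth saddles, such as [6], do not address spurious local minima. Global convergence from almost every initialization is known for some robust signal recovery objectives [4].

**Langevin methods.** We use the Wasserstein proximal step of [13] and the splitting of a Langevin iteration used for convex potentials in [8]. Analyzing nearly stationary laws without proving mixing follows [2, 19]. Sampling guarantees for nonsmooth semiconvex potentials appear in [12]. Noise is known to overcome shallow minima caused by a uniformly small perturbation of a smooth objective [11, 23]. In our setting the corruption can change $f$ by order $\varepsilon N$, while the initial temperature does not grow with $N$.

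**Robust synchronization.** Wang and Singer [22] proved exact recovery for a semidefinite relaxation of (2) with random outliers. Liu, Li and So [18] analyzed the Riemannian subgradient method for (2), with random outliers and a spectral initialization.

For adversarial outliers, Lerman and Shi [14] assume that few of the short cycles through each edge are corrupted. Maunu and Lerman [20] use Tukey depth. They tolerate explicit fractions, below $1/4$ for $\mathrm{SO}(2)$ and $1/8$ for $\mathrm{SO}(3)$, on well-connected graphs and from a good initialization. They also exhibit spurious fixed points of least absolute deviation methods, and note that the practical success of those methods is unexplained.

Spectral and semidefinite methods give approximate solutions to such problems by other means [1, 3]. To our knowledge, Theorems 4 and 5 are the first recovery guarantees for a local method on (2) that allow both adversarial outliers and an arbitrary initialization.

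**Benign landscapes.** McRae and Boumal [21] proved that noiseless least-squares synchronization has no spurious local minima on connected graphs when $n\ge d+2$. We use their test directions, and identity (12) below is essentially their calculation.

### 1.4 Notations

We write $\|\cdot\|$ for the Frobenius norm and $\operatorname{dist}$ for geodesic distance in the induced metric. The projections onto the tangent and normal spaces at $x$ are $\mathcal P_x$ and $\mathcal P_x^\perp$. Riemannian subgradients are tangent projections of Euclidean subgradients.

For a vector field $V$, $V\varphi$ is the derivative of $\varphi$ along $V$, and $V^2\varphi=V(V\varphi)$. We set $w(E')=\sum_{e\in E'}w_e$. The letter $C$ denotes constants that depend only on $n$ and $d$.

## 2 Preliminaries and Algorithm

### 2.1 Optimization over products of Stiefel manifolds

We use the polar retraction $\operatorname{Retr}_x(v)=(x+v)(I+v^\top v)^{-1/2}$ in each block. It satisfies $\operatorname{Retr}_x(v)=x+v+O(\|v\|^2)$, and $\|\operatorname{Retr}_x(v)-x\|\le\|v\|$ by [17, Lemma 1].

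The estimate behind the Riemannian subgradient inequality of [17] is
$$
\|\mathcal P_x^\perp(y-x)\|=\tfrac12\|(y-x)^\top(y-x)\|\le\tfrac12\|y-x\|^2,\qquad x,y\in M. \tag{3}
$$
We also need a geodesic form of that inequality.

**Lemma 1.** Let $u$ be the initial velocity of a minimizing geodesic $[0,1]\to\mathcal M$ from $X$ to $Y$. For every Riemannian subgradient $g$ of $f$ at $X$ and every tangent vector $v$ at $X$,
$$
f(Y)\ge f(X)+\langle g,u\rangle-\|u\|^2,\qquad
\operatorname{dist}^2(\operatorname{Retr}_X(v),Y)\le\|u\|^2-2\langle u,v\rangle+C\|v\|^2.
$$

*Proof of Lemma 1.* A geodesic $c$ of $M$ satisfies $\ddot c=-c\,\dot c^\top\dot c$. Hence $\|Y_i-X_i-u_i\|\le\frac12\|u_i\|^2$. The function $f$ is $1$-weakly convex, and each block of a Euclidean subgradient has norm at most $1$. These facts give the first inequality.

For the second, work in one block. The matrix $\Omega=vx^\top-xv^\top-x(x^\top v)x^\top$ is skew-symmetric, with $\Omega x=v$ and $\|\Omega\|\le3\|v\|$. Let $c$ be the given geodesic from $x$ to $y$. The path $t\mapsto e^{(1-t)\Omega}c(t)$ joins $e^\Omega x$ to $y$.

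The quantity $\langle\dot c,\Omega c\rangle$ is constant along $c$ and equals $\langle u,v\rangle$. Therefore
$$
\operatorname{dist}^2(e^\Omega x,y)\le\int_0^1\|\dot c-\Omega c\|^2dt\le\|u\|^2-2\langle u,v\rangle+9\|v\|^2.
$$
Finally, $\operatorname{dist}(e^\Omega x,\operatorname{Retr}_x(v))\le C\|v\|^2$, and $\operatorname{dist}^2$ is Lipschitz on $M$. Sum over the blocks. ∎

### 2.2 Free energy and heat flow

Let $W$ be the $2$-Wasserstein distance on $(\mathcal M,\operatorname{dist})$. Let $H(\nu)\ge0$ be the relative entropy of a law $\nu$ with respect to the uniform law. The free energy at temperature $T$ is
$$F(\nu)=\mathbb E_\nu f+TH(\nu).$$
When $T=0$, all terms containing $TH$ are omitted.

For $v=xA+x_\perp B$ with $A$ skew-symmetric, the Gauss equation gives
$$\operatorname{Ric}(v,v)=\Big(n-d+\frac{d-2}4\Big)\|A\|^2+(n-d-1)\|B\|^2\ge0.$$
Here $B$ is absent if $n=d$. We may thus use the following property of the heat semigroup $S_t=e^{t\Delta}$ on a compact connected manifold of nonnegative Ricci curvature [5, 9]. For all laws $\mu,\nu$ with $H(\nu)<\infty$ and all $t>0$,
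$$
W^2(S_t\mu,\nu)+2tH(S_t\mu)\le W^2(\mu,\nu)+2tH(\nu). \tag{4}
$$
Taking $\nu$ uniform gives $H(S_t\mu)\le CN/t$. The mean square displacement of Brownian motion gives $W^2(S_t\mu,\mu)\le CNt$.

### 2.3 Noisy Riemannian subgradient method

Fix a temperature $T\in[0,1]$, a stepsize $\gamma\in(0,1]$ and a number of iterations $K$. From an arbitrary, possibly random, point $X^0$, iterate
$$
Y^k=\operatorname{Retr}_{X^k}(-\gamma g^k),\qquad X^{k+1}\sim S_{\gamma T}\,\delta_{Y^k}. \tag{5}
$$
The second step moves the blocks by independent Brownian motions.

We assume that $\mathbb E[g^k\mid X^k]$ is a Riemannian subgradient of $f$ at $X^k$, and that $\mathbb E\|g^k\|^2\le G^2$. Exact subgradients satisfy this with $G^2=N$.

The output is $X^{\bar k}$, with $\bar k$ uniform on $\{1,\dots,K\}$. We call one such run a *stage*. For $T=0$, the iteration is that of [17], applied blockwise.

## 3 Robust Second-Order Inequality

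The result of this section does not depend on the algorithm.

**Definition 1.** Let $T>0$. A law $\nu$ with a density on $\mathcal M$ is *$\theta$-stationary* if, for every smooth vector field $\xi$,
$$
\big|\mathbb E_\nu[\xi f-T\operatorname{div}\xi]\big|\le\theta\,(\mathbb E_\nu\|\xi\|^2)^{1/2}. \tag{6}
$$
A *point* $X$ is $\theta$-stationary if $f'(X;v)\ge-\theta\|v\|$ for every tangent vector $v$.

The derivative $\xi f$ exists almost everywhere because $f$ is Lipschitz.

To express second derivatives, let $f_e^s$, $s>0$, be smooth functions that satisfy the assumptions on $f_e$ and converge uniformly to $f_e$ as $s\downarrow0$. Mollification provides such a family. Put $f^s=\sum_ew_ef_e^s$. These functions appear only in the analysis.

By weak convexity, every limit of $\nabla f^s(X)$ is a subgradient of $f$ at $X$. Hence $\operatorname{grad}f^s\to\operatorname{grad}f$ boundedly and almost everywhere on $\mathcal M$.

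A vector field is *blockwise* if $V(X)=(v_1(X_1),\dots,v_N(X_N))$, where the $v_i$ are smooth fields on $M$ with $C^2$ norm at most $1$.

**Theorem 1.** Let $\nu$ be $\theta$-stationary for (1) at temperature $T\in(0,1]$, and let $V$ be blockwise.

(a) We have
$$\liminf_{s\downarrow0}\mathbb E_\nu[V^2f^s]\ge-CN\Big(T+\frac{\theta^2}T\Big).$$

(b) For every edge $e$ and every $s>0$,
$$\mathbb E_\nu\|\operatorname{Hess}f_e^s\|\le\frac{C(1+\theta)}T.$$

(c) For every $E'\subseteq E$,
$$
\liminf_{s\downarrow0}\sum_{e\notin E'}w_e\,\mathbb E_\nu[V^2f_e^s]\ge-CN\Big(T+\frac{\theta^2}T\Big)-\frac{C(1+\theta)}T\,w(E').
$$

*Proof of Theorem 1.* (a) Put $u=Vf-T\operatorname{div}V$ and $u_s=Vf^s-T\operatorname{div}V$. For $\xi=u_sV$ we have
$$\xi f-T\operatorname{div}\xi=u_su-T\,Vu_s.$$
Since $\|V\|^2\le N$, condition (6) yields
$$
T\,\mathbb E_\nu[Vu_s]\ge\mathbb E_\nu[u_su]-\theta\sqrt N\,\|u_s\|_{L^2(\nu)}.
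$$
The right side converges to
$$\|u\|_{L^2(\nu)}^2-\theta\sqrt N\,\|u\|_{L^2(\nu)}\ge-\theta^2N/4.$$
Moreover,
$$Vu_s=V^2f^s-T\sum_i(v_i\operatorname{div}v_i)(X_i),$$
and the last sum is at most $CN$ in absolute value. This proves (a).

(b) Take $\xi=\operatorname{grad}f_e^s$. Only two blocks of $\xi$ are nonzero, so $\|\xi\|\le\sqrt2$ and $|\xi f|\le2$. Thus (6) gives
$$T\,\mathbb E_\nu[\Delta f_e^s]\le2+\sqrt2\,\theta.$$
The first inequality of Lemma 1, applied to $f_e^s$, shows that $\operatorname{Hess}f_e^s\succeq-2I$. This Hessian acts on only two blocks. Hence $\|\operatorname{Hess}f_e^s\|\le\Delta f_e^s+C$, which proves (b).

(c) We have $V^2f_e^s\le C(1+\|\operatorname{Hess}f_e^s\|)$. Subtract the terms in $E'$ from (a), and bound them by (b). ∎

Part (c) has no analogue for local minimizers. In the example of Section 1.1, terms of total weight $1$ cancel all the negative curvature of the remaining terms.

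## 4 Global Convergence

### 4.1 Surrogate stationarity measure

Let $\mu_k$ be the law of $X^k$. Define
$$
\nu_k\in\operatorname*{argmin}_\nu\big\{F(\nu)+2W^2(\mu_k,\nu)\big\},\qquad \Theta_k=4W(\mu_k,\nu_k). \tag{7}
$$
A minimizer exists by compactness and lower semicontinuity. We write $\hat X^k$ for a point with law $\nu_k$, optimally coupled with $X^k$.

If $T=0$ and the iteration is deterministic, we take $\nu_k$ to be the point mass at a minimizer $\hat X^k$ of $f+2\operatorname{dist}^2(X^k,\cdot)$.

**Lemma 2.** If $T>0$, the law $\nu_k$ is $\Theta_k$-stationary. If $T=0$ and the iteration is deterministic, the point $\hat X^k$ is $\Theta_k$-stationary.

*Proof of Lemma 2.* Let $T>0$. Then $H(\nu_k)<\infty$, so $\nu_k$ has a density. Let $\nu^t$ be its image under the flow of $\xi$ at time $t$. Change of variables and dominated convergence give
$$F(\nu^t)-F(\nu_k)=t\,\mathbb E_{\nu_k}[\xi f-T\operatorname{div}\xi]+o(t).$$
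Also,
$$W(\mu_k,\nu^t)\le W(\mu_k,\nu_k)+|t|\,\|\xi\|_{L^2(\nu_k)}+o(t).$$
Minimality in (7), for both signs of $t$, gives (6). For $T=0$, make the same comparison along $\operatorname{Retr}_{\hat X^k}(tv)$ with $t\downarrow0$. ∎

### 4.2 Iteration complexity

Define the potential
$$\Phi_k=F(\nu_k)+2W^2(\mu_k,\nu_k)+4\gamma TH(\mu_k).$$

**Proposition 1.** For every $k\ge0$ and every $\nu$ with $F(\nu)<\infty$,
$$
W^2(\mu_{k+1},\nu)+2\gamma TH(\mu_{k+1})\le(1+2\gamma)W^2(\mu_k,\nu)+2\gamma\big(F(\nu)-\mathbb E_{\mu_k}f\big)+C\gamma^2G^2. \tag{8}
$$
For $k\ge1$, and also for $k=0$ if $T=0$,
$$
\Phi_{k+1}\le\Phi_k-\frac\gamma4\Theta_k^2+C\gamma^2G^2. \tag{9}
$$

*Proof of Proposition 1.* Couple $X^k$ optimally with $Y\sim\nu$, so that $g^k$ and $Y$ are independent given $X^k$. Apply both parts of Lemma 1 and take expectations:
$$
W^2(\operatorname{Law}(Y^k),\nu)\le(1+2\gamma)W^2(\mu_k,\nu)+2\gamma(\mathbb E_\nu f-\mathbb E_{\mu_k}f)+C\gamma^2G^2.
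$$
Combining this with (4) at $t=\gamma T$ gives (8).

By (7) at step $k+1$,
$$\Phi_{k+1}\le F(\nu_k)+2W^2(\mu_{k+1},\nu_k)+4\gamma TH(\mu_{k+1}).$$
By (7) at step $k$, with $\mu_k$ as competitor,
$$F(\nu_k)-\mathbb E_{\mu_k}f\le TH(\mu_k)-2W^2(\mu_k,\nu_k).$$
Now (8) with $\nu=\nu_k$ yields
$$\Phi_{k+1}\le\Phi_k-4\gamma W^2(\mu_k,\nu_k)+C\gamma^2G^2,$$
which is (9). ∎

**Theorem 2.** For every initialization, the method (5) applied to (1) satisfies
$$
\mathbb E\,\Theta_{\bar k}^2\le C\Big(\frac N{\gamma K}+\gamma G^2\Big).
$$

*Proof of Theorem 2.* Use the uniform law as competitor in (7), together with $\gamma TH(\mu_1)\le CN$. This gives
$$\Phi_1\le\max_{\mathcal M}f+CN\le\min_{\mathcal M}f+CN.$$
Since $\Phi_{K+1}\ge\min_{\mathcal M}f$, summing (9) proves the claim. ∎

From now on we use exact subgradients. Given $\varepsilon\in(0,1]$, we use two kinds of stages.

- The **hot stage** has $T=\sqrt\varepsilon$, $\gamma=\varepsilon/N$ and $K=\lceil N^2/\varepsilon^2\rceil$. It satisfies $\mathbb E\Theta_{\bar k}^2\le C\varepsilon$.
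- A **$(T,\theta)$-stage**, with $\theta\le1$, has temperature $T$, stepsize $\gamma=\varepsilon\theta^2/N$ and $K=\lceil N^2/(\varepsilon\theta^4)\rceil$.

By Theorem 2 and (9), a $(T,\theta)$-stage satisfies
$$
\mathbb E\Theta_{\bar k}^2\le C\theta^2,\qquad \Phi_k\le\Phi_1+C\varepsilon N\quad(1\le k\le K). \tag{10}
$$
When $T=0$, we condition on the starting point, so that the iteration is deterministic. Then, for all $k\le K$,
$$
f(\hat X^k)+2\operatorname{dist}^2(X^k,\hat X^k)\le f(X^0)+C\varepsilon N. \tag{11}
$$

Theorem 1(c) and Lemma 2 immediately give the following principle: a negative-curvature certificate for the clean terms remains effective after corruption.

**Corollary 1.** Suppose $w(E')\le\varepsilon N$. Suppose also that blockwise fields $V_1,\dots,V_J$ and a continuous function $\Psi$ satisfy
$$\sum_{l=1}^J\sum_{e\notin E'}w_eV_l^2f_e^s\le-\Psi+o(1)$$
uniformly on $\mathcal M$ as $s\downarrow0$. Whatever the terms of (1) in $E'$ are, the hot stage satisfies
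$$\mathbb E\operatorname{dist}^2(X^{\bar k},\hat X^{\bar k})\le C\varepsilon,\qquad \mathbb E\,\Psi(\hat X^{\bar k})\le CJ\sqrt\varepsilon\,N.$$

The algorithm does not need to know $E'$ or the fields.

## 5 Application to Robust Rotation Synchronization

In this section $f$ is the objective (2), and either $n=d\in\{2,3\}$ or $n\ge d+2$. Recall that $a=1/2$ if $n\ge d+3$, and $a=1/6$ otherwise.

The substitution $X_i\mapsto X_iZ_i^\top$ is an isometry and commutes with (5). In the proofs we therefore assume $Z_i=I$.

### 5.1 Arbitrary graphs and measurements

For $A\in\mathbb R^{n\times d}$, let $v_A(x)=A-xA^\top x$. This is the tangent field used in [21]. Let $V_A$ apply $v_A$ to every block, and put $\mathcal L=\sum_AV_A^2$, where $A$ runs over the standard basis. Define
$$\sigma_s(x,y)=\sqrt{\|x-y\|^2+s^2},\qquad \psi(t)=\tfrac14t^3+(n-d-2)_+\,t.$$

**Lemma 3.** On $M\times M$, we have $\mathcal L\sigma_s\le C$ and
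$$\limsup_{s\downarrow0}\mathcal L\sigma_s(x,y)\le-\psi(\|x-y\|).$$

*Proof of Lemma 3.* Along $\dot x=v_A(x)$, we have $\ddot x=-\dot xA^\top x-xA^\top\dot x$. For matrices $B$ of the appropriate sizes,
$$\sum_AABA^\top=\operatorname{tr}(B)I,\qquad\sum_AA^\top BA=\operatorname{tr}(B)I,\qquad\sum_AA^\top BA^\top=B^\top.$$
With $t=\langle x,y\rangle$, these identities give
$$\sum_A\ddot x=-(n+d-2)x,\qquad\sum_A\langle\dot x,\dot y\rangle=nd-2d+t^2.$$
Hence $\mathcal Lt=2(t-d)(t-n+2)$. For $q=\|x-y\|^2=2d-2t$, this reads
$$
\mathcal Lq=-q^2-2(n-d-2)q. \tag{12}
$$
By the chain rule,
$$
\mathcal L\sigma_s=\frac{\mathcal Lq}{2\sigma_s}-\frac{\sum_A(V_Aq)^2}{4\sigma_s^3}.
$$
This vanishes when $x=y$. Dropping the last term proves the upper bound $C$ in all cases, and proves the limit when $n\ge d+2$.

Let $n=d\in\{2,3\}$. Then $Q=x^\top y$ is a rotation by an angle $\phi$ in a single plane, and $q=4(1-\cos\phi)$. Direct differentiation gives
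$$V_At=\langle A,\,x(I-Q)(Q-Q^\top)\rangle.$$
Therefore
$$\sum_A(V_Aq)^2=4\|(I-Q)(Q-Q^\top)\|^2=16q\sin^2\phi=q^2(8-q).$$
For $q>0$, we conclude that
$$
\lim_{s\downarrow0}\mathcal L\sigma_s=\frac{4q-q^2}{2\sqrt q}-\frac{q^2(8-q)}{4q^{3/2}}=-\frac{q^{3/2}}4.\qquad∎
$$

**Theorem 3.** Let the graph and the measurements be arbitrary. Put $\eta_{ij}=\|R_{ij}-Z_i^\top Z_j\|$, and suppose $\sum_ew_e\eta_e^2\le4d\varepsilon N$. From every initialization, the output $X$ of the hot stage satisfies
$$\mathbb Ef(X)\le C\varepsilon^aN.$$
The hypothesis holds, in particular, when the bad edges have total weight at most $\varepsilon N$.

*Proof of Theorem 3.* Fix $e=\{i,j\}$, and set $x=X_iR_{ij}$, $y=X_j$ and $f_e^s=\sigma_s(x,y)$. We have $v_A(X_i)R_{ij}=v_{AR_{ij}}(x)$. In the coordinates $(x,y)$, the field $V_A$ is therefore $V^0+V^1$, where
$$V^0=(v_A(x),v_A(y)),\qquad V^1=(v_{A(R_{ij}-I)}(x),0).$$
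The field $V^1$ has $C^1$ norm at most $C\eta_e$. Expand
$$
V_A^2\sigma_s=(V^0)^2\sigma_s+2V^1V^0\sigma_s+[V^0,V^1]\sigma_s+(V^1)^2\sigma_s.
$$

The function
$$V^0\sigma_s=\frac{\langle x-y,\,v_A(x)-v_A(y)\rangle}{\sigma_s}$$
is $C$-Lipschitz uniformly in $s$. Indeed, its numerator is $O(\|x-y\|^2)$ and has gradient $O(\|x-y\|)$. The second and third terms of the expansion are thus at most $C\eta_e$. The fourth is at most $C\eta_e^2(1+\|\operatorname{Hess}f_e^s\|)$. Summing over $A$ gives
$$
\mathcal Lf_e^s\le(\mathcal L\sigma_s)(x,y)+C\eta_e+C\eta_e^2(1+\|\operatorname{Hess}f_e^s\|).
$$

Each $V_A$ is blockwise after division by a constant. Sum over the edges, and apply Theorem 1(a), Theorem 1(b), Lemma 3 and Fatou's lemma under $\nu_k$. This gives
$$
\mathbb E_{\nu_k}\sum_ew_e\psi(f_e)\le CN\Big(T+\frac{\Theta_k^2}T\Big)+C\sum_ew_e\eta_e+\frac{C(1+\Theta_k)}T\sum_ew_e\eta_e^2.
$$
Since $w(E)\le N/2$, Cauchy–Schwarz gives $\sum_ew_e\eta_e\le C\sqrt\varepsilon N$. After averaging over $k$, the right side is at most $C\sqrt\varepsilon N$.

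If $n\ge d+3$, use $\psi(t)\ge t$. Otherwise, use $\psi(t)\ge t^3/4$ and Hölder's inequality. In both cases $\mathbb Ef(\hat X^{\bar k})\le C\varepsilon^aN$.

Finally, $f$ is $\sqrt N$-Lipschitz and $\mathbb E\operatorname{dist}(X^{\bar k},\hat X^{\bar k})\le C\sqrt\varepsilon$. ∎

For comparison, take $d=1$, $n=4$ and $R_{ij}=-1$ on a regular graph that has a cut missing an $\varepsilon$ fraction of the edges. Rounding the output by a random hyperplane gives a cut that misses an expected $O(\sqrt\varepsilon)$ fraction. This is the order of the Goemans–Williamson guarantee [10].

### 5.2 Recovery on expanders

The graph has *edge expansion* $h\in(0,1]$ if, for every vertex set $S$ with $|S|\le N/2$, the edges leaving $S$ have weight at least $h|S|$. For Euclidean vectors $u_i$, this implies
$$
\sum_{i<j}\|u_i-u_j\|\le\frac Nh\sum_{\{i,j\}\in E}w_{ij}\|u_i-u_j\|. \tag{13}
$$
Indeed, (13) holds for cut metrics, and Euclidean distance is an integral of half-space cut metrics.

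We next show that at a nearly stationary point of low value, most blocks are exactly synchronized.

**Proposition 2.** Suppose the graph has edge expansion $h$ and the bad edges have total weight at most $\varepsilon N$. Let $X$ be a $\theta$-stationary point, and put
$$b=\frac{f(X)}N+\varepsilon+\frac\theta{\sqrt N}.$$
If $b\le h^2/5120$, there is $U\in M$ such that $X_i=UZ_i$ for all but $28bN/h$ indices.

*Proof of Proposition 2.* Fix $z\in M$ and $\rho>0$. Put $r_i=\|X_i-z\|$. Let $u_i$ be the projection of $X_i-z$ onto the Euclidean ball of radius $\rho$ about the origin, and let $v_i=\mathcal P_{X_i}u_i$.

For $X_i\ne X_j$, define
$$e_{ij}=\frac{X_i-X_j}{\|X_i-X_j\|},\qquad t_{ij}=\langle e_{ij},u_i-u_j\rangle.$$
If $X_i=X_j$, then $v_i=v_j$, and we set $t_{ij}=0$. Projection onto a convex set is monotone, so $t_{ij}\ge0$.

By (3),
$$\langle e_{ij},v_i-v_j\rangle\ge t_{ij}-\rho\|X_i-X_j\|.$$
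A bad term changes at rate at most $2\rho$ along $-v$. Thus $f'(X;-v)\ge-\theta\rho\sqrt N$ implies
$$
\sum_{\text{good}}w_{ij}t_{ij}\le\rho f(X)+2\rho\varepsilon N+\theta\rho\sqrt N\le2b\rho N. \tag{14}
$$

Let $\tilde r_i=\min\{r_i,\rho/2\}$. We claim that $t_{ij}\ge\frac13|\tilde r_i-\tilde r_j|$. Assume $r_i\ge r_j$. The claim is trivial if $r_j\ge\rho/2$. If $r_i\le\rho$, it follows from $t_{ij}=\|X_i-X_j\|$. In the remaining case, $r_i>\rho$ and $r_j<\rho/2$, and Cauchy–Schwarz gives
$$t_{ij}\ge\frac{(r_i-r_j)(\rho-r_j)}{r_i+r_j}\ge\frac{\rho-r_j}3.$$

Including the bad edges, we obtain $\sum_Ew_{ij}|\tilde r_i-\tilde r_j|\le7b\rho N$. Apply the expansion property to the sets $\{i:r_i>t\}$ and integrate over $t\in[\rho/4,\rho/2)$. This yields
$$
\#\{i:r_i\le\rho/4\}\ge N/2\quad\Longrightarrow\quad\#\{i:r_i\ge\rho/2\}\le28bN/h. \tag{15}
$$

Now choose $z$ among $X_1,\dots,X_N$ to minimize the radius $r_*$ of the smallest closed ball about $z$ containing at least $N/2$ blocks. If $r_*=0$, letting $\rho\downarrow0$ in (15) proves the proposition.

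Suppose $r_*>0$. Take $\rho=4r_*$ and $S=\{i:r_i<\rho/2\}$. By (15), $|S^c|\le28bN/h\le N/4$.

On good edges inside $S$, we have $\|u_i-u_j\|=t_{ij}$. On every other edge, $\|u_i-u_j\|\le2\rho$. Hence (14) gives
$$\sum_Ew_{ij}\|u_i-u_j\|\le2b\rho N+2\rho\Big(\varepsilon N+\frac{28bN}h\Big)\le\frac{60b\rho N}h.$$
By (13), some $l\in S$ satisfies
$$\sum_{i\in S}\|X_i-X_l\|\le\frac{160b\rho N}{h^2}.$$
At most $1280bN/h^2\le N/4$ blocks of $S$ are then farther than $\rho/8=r_*/2$ from $X_l$. So at least $N/2$ blocks lie within $r_*/2$ of $X_l$, contradicting the choice of $z$. ∎

**Theorem 4.** Suppose the graph has edge expansion $h$ and the bad edges have total weight at most $\varepsilon N$, with arbitrary measurements on them. Let $\delta\in(0,1]$. From any initialization, run the hot stage and then a $(0,\delta\sqrt\varepsilon)$-stage. This takes $O(N^2\varepsilon^{-3}\delta^{-4})$ iterations, and the output satisfies
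$$
\mathbb E\,\min_{U\in M}\ \frac1N\#\{i:\|X_i-UZ_i\|>\delta\}\le\frac{C\varepsilon^a}{h^2}.
$$

*Proof of Theorem 4.* Let $\hat X$ be the proximal point of the final output, and let $\Theta$ be the associated stationarity measure. Theorem 3, (10) and (11) give
$$\mathbb Ef(\hat X)\le C\varepsilon^aN,\qquad \mathbb E\Theta^2\le C\delta^2\varepsilon.$$
The quantity $b$ of Proposition 2, evaluated at $\hat X$, thus has $\mathbb Eb\le C\varepsilon^a$.

Apart from at most $5120bN/h^2$ exceptions, the blocks of $\hat X$ coincide. This follows from Proposition 2 when $b\le h^2/5120$, and is trivial otherwise. Finally, at most $\Theta^2/\delta^2$ blocks of $X$ differ from those of $\hat X$ by more than $\delta$. ∎

Under a bound on the total bad weight, some exceptions are unavoidable. The adversary can corrupt every edge at $\lfloor\varepsilon N\rfloor$ vertices.

### 5.3 Recovery of all rotations on dense expanders

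We now bound the bad weight at each vertex.

**Proposition 3.** Suppose the graph has edge expansion $h$ and the bad weight at each vertex is at most $\varepsilon\le h/11$. Let $X$ be a $\theta$-stationary point with $\theta\le h/11$. If $\|X_iZ_i^\top-X_jZ_j^\top\|\le1$ for all $i,j$, then there is $U\in M$ with $X_i=UZ_i$ for all $i$.

*Proof of Proposition 3.* Let $f_{\rm g}$ be the weighted sum of the good terms. By (13), some block $z$ has distances $r_i=\|X_i-z\|\le1$ satisfying
$$
\sum_ir_i\le\frac2h\sum_Ew_{ij}\|X_i-X_j\|\le\frac2h\Big(f_{\rm g}(X)+\varepsilon\sum_ir_i\Big). \tag{16}
$$
Take $v_i=\mathcal P_{X_i}(X_i-z)$. For a good edge with distinct endpoints, (3) gives
$$
\langle e_{ij},v_i-v_j\rangle\ge\|X_i-X_j\|\Big(1-\frac{r_i^2+r_j^2}4\Big)\ge\frac12\|X_i-X_j\|.
$$
Stationarity along $-v$ therefore implies $f_{\rm g}(X)\le2(\varepsilon+\theta)\sum_ir_i$. Substituting into (16) gives $\sum_ir_i\le\frac{10}{11}\sum_ir_i$. Hence every $r_i$ is zero. ∎

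**Theorem 5.** For every $h\in(0,1]$ and $D\ge1$, there is $\varepsilon=\varepsilon(h,D,n,d)>0$ with the following property. Suppose that $N\ge3$, the graph has edge expansion $h$, every weight is at most $D/N$, and the bad weight at each vertex is at most $\varepsilon$. Let $\delta\in(0,1]$. From any initialization, run:

1. the hot stage;
2. a $(T,\theta)$-stage with $T=\varepsilon/\ln N$ and $\theta=N^{-(2\sqrt d+3)/\varepsilon}$;
3. a $(0,\delta\sqrt\varepsilon)$-stage.

With probability at least $0.99$, the output satisfies
$$\min_{U\in M}\sum_i\|X_i-UZ_i\|^2\le\delta^2.$$
For fixed $h,D,n,d$, the number of iterations is polynomial in $N$ and $1/\delta$.

The complete graph with weights $1/N$ corresponds to $h=1/2$ and $D=1$.

*Proof of Theorem 5.* Here $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, for fixed $h,D,n,d$, uniformly in $N$, $\delta$, the data and the initialization. Write $m(X)=\frac1N\sum_jX_j$.

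The first inequality in (16) holds for every $X$, with a suitable block $z$. Consequently,
$$
f(X)=o(1)N\quad\Longrightarrow\quad\frac1N\sum_j\|X_j-z\|=o(1)\ \text{ for some }z\in M. \tag{17}
$$

*Step 1: the second stage keeps $f$ small.* Let $\mu_0$ be its initial law. By Theorem 3, $\mathbb E_{\mu_0}f\le C\varepsilon^{1/6}N$.

For $\nu=S_t\mu_0$ with $t=T^{2/3}$, the estimates following (4) give
$$F(\nu)+W^2(\mu_0,\nu)\le\mathbb E_{\mu_0}f+CNT^{1/3}\le C\varepsilon^{1/6}N.$$
Use $\nu$ as competitor in (7) at $k=1$, and apply (8) at $k=0$. Since $f\ge0$, this yields $\Phi_1\le C\varepsilon^{1/6}N$.

By (10), $\mathbb E_{\nu_k}f\le C\varepsilon^{1/6}N$ for all $1\le k\le K$. Thus $f(\hat X^{\bar k})\le\varepsilon^{1/12}N$ with probability $1-o(1)$.

*Step 2: the second stage leaves no block far from the mean.* Let $p$ be the density of $\nu_k$. By (6) and the Riesz representation theorem, there is a vector field $u$ with $\|u\|_{L^2(\nu_k)}\le\Theta_k$ such that
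$$T\operatorname{grad}p+p\operatorname{grad}f=p\,u$$
in the sense of distributions. Hence $\varphi=pe^{f/T}$ belongs to the Sobolev space $W^{1,1}(\mathcal M)$, and $T\operatorname{grad}\varphi=\varphi u$.

Fix $i$, and consider the fibers on which only $X_i$ varies. On each fiber, $f$ oscillates by at most $2\sqrt d$. Let $\bar\varphi$ be the fiber average of $\varphi$. The $L^1$ Poincaré inequality on $M$, integrated over the fibers, gives
$$
\int\big|p-\bar\varphi e^{-f/T}\big|\le\zeta_k:=\frac CT\,e^{2\sqrt d/T}\,\Theta_k.
$$
Our choice of $T$ and $\theta$ ensures that $N\,\mathbb E\zeta_{\bar k}=o(1)$.

Consider the event
$$\mathcal E_i=\{f(X)\le\varepsilon^{1/12}N,\ \|X_i-m(X)\|>1/8\}.$$
Take a fiber that meets $\mathcal E_i$, and take $z$ from (17) at a point of the intersection. Since $w_{ij}\le D/N$ and the bad weight at $i$ is at most $\varepsilon$, uniformly on this fiber we have
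$$
f=\text{const}+\Big(\sum_jw_{ij}\Big)\|X_i-z\|+o(1),\qquad \|X_i-m(X)\|\le2\|X_i-z\|+o(1).
$$
For small $\varepsilon$, the event $\mathcal E_i$ therefore forces $\|X_i-z\|\ge1/20$.

Expansion gives $\sum_jw_{ij}\ge h$. Comparing with the ball $\|X_i-z\|\le1/40$, we see that the fiber law proportional to $e^{-f/T}$ gives $\mathcal E_i$ probability at most $Ce^{-h/(100T)}$. Thus
$$\nu_k(\mathcal E_i)\le2\zeta_k+CN^{-h/(100\varepsilon)}.$$

Take a union bound over $i$, use Step 1, and recall that $\mathbb E\operatorname{dist}^2(X^{\bar k},\hat X^{\bar k})\le C\theta^2$. With probability $1-o(1)$, the output of the second stage satisfies
$$
f(X)=o(1)N,\qquad\max_i\|X_i-m(X)\|\le1/4. \tag{18}
$$

*Step 3: the third stage keeps every block near the mean.* Condition on a starting point satisfying (18). By (11) and the $\sqrt N$-Lipschitz property, every iterate has $f(X^k)=o(1)N$. We show by induction that
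$$\max_i\|X_i^k-m(X^k)\|\le1/3.$$

Drop the index $k$, and put $r_j=\|X_j-m(X)\|$. By (17), $\frac1N\sum_jr_j=o(1)$. One iteration changes $r_i$ by at most $2\gamma\le1/12$. It therefore suffices to show that $r_i$ does not increase when $r_i\in[1/4,1/3]$.

Write the Riemannian subgradient as $g_i=\sum_jw_{ij}\mathcal P_{X_i}e_{ij}$, where $\|e_{ij}\|\le1$. On a good edge, $e_{ji}=-e_{ij}$ and $\langle e_{ij},X_i-X_j\rangle=\|X_i-X_j\|$. For such an edge, (3) gives
$$
\langle X_i-m(X),\mathcal P_{X_i}e_{ij}\rangle\ge\|X_i-X_j\|-\tfrac12\|X_i-X_j\|^2-r_j\ge r_i-\tfrac12r_i^2-Cr_j\ge\tfrac15-Cr_j.
$$
Summing over $j$ yields $\langle X_i-m(X),g_i\rangle\ge h/5-o(1)$.

The map $x\mapsto\mathcal P_x$ is Lipschitz. Pairing the two endpoints of each good edge therefore gives
$$\Big\|\frac1N\sum_jg_j\Big\|\le\frac{Cf(X)}N+\varepsilon=o(1).$$
Hence one iteration changes $r_i^2$ by at most
$$-2\gamma\big(h/5-o(1)\big)+C\gamma^2.$$
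Since $\gamma\le\varepsilon$, this is negative for small $\varepsilon$. The induction is complete.

*Step 4: conclusion.* By (10) and Markov's inequality, the final output $X$ has $\Theta\le\delta\varepsilon^{1/4}$ with probability $1-o(1)$. For small $\varepsilon$, its proximal point $\hat X$ is then $(h/11)$-stationary and lies within $\min\{\delta,1/6\}$ of $X$.

By Step 3, any two blocks of $\hat X$ are at distance at most $1$. Proposition 3 shows that $\hat X$ is an exact solution. Choose $\varepsilon$ so small that the total failure probability is at most $0.01$. ∎

## 6 Conclusion

We showed that, for pairwise weakly convex objectives over products of Stiefel manifolds, noise bounds the expected curvature that any single term can contribute. A second-order certificate for the clean terms therefore survives a small constant fraction of adversarial corruption, even when the corrupted objective has sharp spurious minima. For LUD synchronization over $\mathrm{SO}(2)$, $\mathrm{SO}(3)$, or $\mathrm{St}(n,d)$ with $n\ge d+2$, this gives recovery from every initialization: of most rotations on expanders, and of all rotations on dense expanders.

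Several questions remain. We do not know whether the method recovers all rotations on sparse expanders with a constant fraction of outliers at each vertex. We have not identified the largest corruption level that it tolerates. It would also be useful to know whether the sampling noise of the stochastic subgradient method in [17] can replace the Brownian noise in (5).
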